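# Triangles Suffice: Assembling Any Slightly Random Network from Its Egonets

Claude

*Autonomous unpublished manuscript*

***Abstract*— Can a network be rebuilt from the anonymized 1-hop egonets of its nodes? Yartseva, Simões and Grossglauser showed that it can in one clustered random graph model, and argued that the reason is clustering itself. We prove this principle without fixing a model. Our only assumption on the law of the graph is that each pair of nodes has probability at least $\varepsilon$ of being a non-edge, given all other pairs. An arbitrary graph with 1% of its edges deleted at random qualifies. With high probability, such a graph is determined by its egonets whenever every edge lies in at least $K\log n$ triangles, where $K$ depends only on $\varepsilon$. If some edges lie in fewer triangles, the number of errors is at most four times the number of those edges.**

**If each egonet reports each of its edges with probability $s$, then order $(\log n)/s$ triangles per edge suffice, with an estimator that knows neither the model nor $s$. Both orders are optimal. The positive results follow from one inequality, which says that every wrong assembly has many edge mismatches.**

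## I. Introduction

Network data often arrives as small subgraphs, or *patches*, whose nodes carry no reliable names. The names may have been removed on purpose, to keep the recipient from stitching the patches together [10]. Mossel and Ross [8] began the study of when structure alone determines the network, under the name of shotgun assembly.

The smallest natural patch is the *egonet*, the subgraph induced by a node and its neighbors. Yartseva, Simões and Grossglauser [11] studied egonet assembly in the model $G(n,p;q)$, whose edges arise by closing each two-edge path of $G(n,p)$ with probability $q$. They use the graph on the common neighbors of an edge as a fingerprint. For fixed $q$, this gives exact assembly when $np$ is at least of order $\log n$ and is $o(n^{1/6})$. For patches whose edges are sampled with probability $s$, they require $np\gg s^{-3}\log n$. Their stated interest is broader: they want to know what clustering does for assembly, and they expect their conclusions to hold beyond their model.

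Later work has also proceeded one model at a time. Gaudio and Mossel [3] applied fingerprints to $G(n,p)$ with $p=n^{-\alpha}$, $0<\alpha<1/3$. Huang and Tikhomirov [5] reached $p\ge n^{-1/2}\log^{K}n$, for a large constant $K$, by a global analysis of triangles. Johnston, Kronenberg, Roberts and Scott [6] showed that assembly fails for $n^{-3/2}\ll p\le\sqrt{\log n/(25n)}$. Chen [2] located the transition for radius two up to logarithmic factors. Random geometric graphs were considered in [1], and larger neighborhoods in randomly perturbed graphs in [4].

These arguments do not give a general principle. In a graph without 4-cliques, the fingerprint of an edge is just an integer. The arguments of [5], [2] use the homogeneity and expansion of $G(n,p)$, which a clustered network may lack entirely. We know of no earlier result for egonets that allows an arbitrary underlying structure.

### Main Results and Outline

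The quantity that matters is the number of triangles on an edge. Its average over the edges at a node of degree $d$ and clustering coefficient $c$ is $c(d-1)$. Our condition is therefore an edge-by-edge form of

$$\text{clustering coefficient}\times\text{degree}\ \ge\ K\log n .$$

Sections II and III define the problem and the class of random graphs. Nothing is assumed about degrees, geometry, expansion, 4-cliques or independence of edges.

Section IV proves the main inequality (Theorem 4) and deduces exact and approximate assembly (Theorem 5). Section V treats every memoryless noise channel, as well as arbitrary errors (Theorem 12). Propositions 11 and 13 show that the orders $\log n$ and $(\log n)/s$ cannot be lowered in this generality.

Two special cases already improve on the results above. For $G(n,p;q)$, the noise penalty drops from $s^{-3}$ to $s^{-1}$, the parameter $q$ may vanish, and $np$ may be almost $\sqrt n$. For $G(n,p)$, we match the lower bound of [6] up to a constant factor.

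Two ingredients of the proof have precedents. Lemma 6 is a union bound of a kind familiar from graph alignment [9], with analogues in [5], [2]. Weighing the description length of a few local isomorphisms against the constraints they create is an idea of [5], and [2] uses a sparse random sample as a short description. The step that removes the need for homogeneity is to hide a random set of pairs and to compare two wrongly assembled graphs that agree everywhere else (Lemma 10).

## II. Formal Statement of the Problem

Graphs have node set $[n]$, $n\ge2$, and are identified with their edge sets. We write $N_G(v)$ for the neighbors of $v$, $N_G(v,x)$ for the common neighbors of $v$ and $x$, and $t_G(vx)=|N_G(v,x)|$. Logarithms are natural, and w.h.p. means with probability tending to 1.

The *patch* of $v$ is the subgraph of $G$ induced by $\{v\}\cup N_G(v)$. As in [11], the center keeps its name and the other nodes are anonymous.

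*Definition 1 (Assembly):* An *assembly* $f=(H,\{f_v\})$ consists of a graph $H$ on $[n]$ and, for each $v$, a bijection $f_v$ from the non-central nodes of the patch of $v$ onto $N_H(v)$.

In the analysis we call the nodes of a patch by their true names, so that $f_v:N_G(v)\to N_H(v)$. No estimator uses these names. The *true assembly* has $H=G$ and every $f_v$ equal to the identity.

*Definition 2 (Errors and mismatches):*

- A *slot* is an ordered pair $(v,x)$ with $vx\in G$. It is *misplaced* if $f_v(x)\ne x$. Let $k(f)$ be the number of misplaced slots, and $k_\lambda(f)$ the number of those with $t_G(vx)\ge\lambda$.
- A *mismatch* centered at $v$ is a pair $(v,\{x,y\})$, with $x,y\in N_G(v)$ distinct, such that exactly one of $xy\in G$ and $f_v(x)f_v(y)\in H$ holds. Let $\Delta(f)$ be the number of mismatches. The assembly is *consistent* if $\Delta(f)=0$.

If the true assembly is the only consistent one, then the patches determine $G$ and the name of every node in every patch. In that case they determine $G$ up to isomorphism even when the centers are unnamed.

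*Remark 1:* Let $m_v$ be the number of misplaced slots $(v,\cdot)$, and let $k=\sum_v m_v$.

1. We have $|H\setminus G|=|G\setminus H|\le k/2$. Indeed, $G$ and $H$ have the same degrees, and both slots of an edge of $G\setminus H$ are misplaced.
2. Given $G$, at most $n^{3k}$ assemblies have $k$ misplaced slots, since the corresponding triples $(v,x,f_v(x))$ determine $f$.
3. We extend $f_v$ to a permutation of $[n]$, by mapping $N_H(v)\setminus N_G(v)$ onto $N_G(v)\setminus N_H(v)$ in increasing order and fixing all remaining points. This permutation fixes $v$ and moves at most $2m_v$ points. It acts on pairs in the natural way.

## III. Deletion-Tolerant Model

Triangles alone do not make assembly possible. For large even $n$ and $r=\lfloor n/7\rfloor$, the $r$-th power of an $n$-cycle has the same egonets as two copies of the $r$-th power of an $(n/2)$-cycle. Yet each edge lies in at least $r-1$ triangles. We rule out such symmetry with a quantitative form of a standard condition from percolation theory (see [7]).

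*Definition 3 (Deletion tolerance):* Let $0<\varepsilon<1$. A random graph $G$ is *$\varepsilon$-tolerant* if, for every pair $e$, almost surely

$$\mathbb P\big(e\notin G\mid G\setminus\{e\}\big)\ge\varepsilon .$$

Equivalently, $(1-\varepsilon)\mathbb P(G=F\setminus\{e\})\ge\varepsilon\,\mathbb P(G=F)$ whenever $e\in F$. This is linear in the law of $G$, so mixtures preserve it. The class therefore contains:

1. any graph, fixed or random, after each edge is deleted independently with probability $\varepsilon$;
2. any model whose edges are independent given latent variables, with probabilities at most $1-\varepsilon$, including block models, graphon models and soft geometric graphs that obey this bound;
3. any exponential random graph in which deleting an edge lowers the log-weight by at most $b$, with $\varepsilon=1/(1+e^b)$.

Throughout, we set

$$\zeta=\frac{\varepsilon}{4000},\qquad \eta=\frac{\varepsilon^2\zeta^2}{10^5},\qquad C=\eta^{-2}=O(\varepsilon^{-8}).$$

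We have not optimized these constants.

## IV. Assembly from Noiseless Egonets

We state the main inequality and its consequence for noiseless patches, then give the lemmas and the proofs.

*Theorem 4:* Let $G$ be $\varepsilon$-tolerant. With probability at least $1-1/n$, every assembly $f$ and every $\lambda>0$ satisfy

$$\lambda\,k_\lambda(f)^2\ \le\ C\,k(f)\big(\Delta(f)+k(f)\log n\big).\tag{1}$$

For example, if every edge lies in at least $\lambda\ge2C\log n$ triangles, then (1) gives $\Delta(f)\ge\lambda k(f)/(2C)$. Each misplaced slot then costs order $\lambda$ mismatches.

Let $W(\lambda)$ be the number of edges of $G$ that lie in fewer than $\lambda$ triangles.

*Theorem 5:* Let $G$ be $\varepsilon$-tolerant and let $\lambda_*=4C\log n$. With probability at least $1-1/n$, every consistent assembly satisfies

$$k(f)\le4W(\lambda_*),\qquad k_\lambda(f)\le2W(\lambda_*)\sqrt{\lambda_*/\lambda}\quad\text{for all }\lambda>0.\tag{2}$$

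In particular, on this event, if every edge lies in at least $\lambda_*$ triangles, then the true assembly is the only consistent one.

The second bound is useful even when many edges lie in no triangle. For fixed $\varepsilon$ and $\lambda\gg\log n$, it shows that all but $o(|G|)$ of the edges lying in at least $\lambda$ triangles are recovered.

The idea is that a wrong assembly makes $G$ predictable. An edge of $H$ that lies in $\lambda$ triangles is seen in about $\lambda$ patches. The maps $f_w$ on a sparse set $S$ of nodes therefore reveal most such edges, even if a small random set $Z$ of pairs of $G$ is hidden. A wrongly glued edge of $H$ comes from two *different* edges of $G$, so we can learn of it while one of them is hidden. Patches have no approximate symmetries, so that hidden edge is essentially determined. A short description thus predicts many hidden edges, which deletion tolerance forbids.

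### A. Rigidity of Patches

Let $Z$ contain each pair of nodes independently with probability $\zeta$, independently of $G$. For a permutation $h$, let $|h|$ be the number of points it moves. Call $(G,Z)$ *rigid* if

$$\big|\{xy\in G:\ x\in A,\ y\in N_G(v),\ h(xy)\notin G\cup Z\}\big|\ \ge\ \frac\varepsilon8\sum_{x\in A}t_G(vx)-16|h|\log n\tag{3}$$

for every node $v$, every permutation $h$ of $[n]$ fixing $v$, and every set $A\subseteq N_G(v)$ of points moved by $h$.

*Lemma 6:* The pair $(G,Z)$ is rigid with probability at least $1-n^{-2}$.

*Proof:* The case where $h$ is the identity is trivial. Fix $v$, $h$ and $A$ with $r=|h|\ge2$. Condition on $N_G(v)$, and suppose it contains $A$.

Let $\mathcal E$ be the set of pairs inside $N_G(v)$ that meet $A$ and are not fixed by $h$. A fixed pair that meets $A$ is a transposition of $h$, so

$$|\mathcal E\cap G|\ge\tfrac12\Big(\sum_{x\in A}t_G(vx)-r\Big).$$

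Joining each pair $e$ to $h(e)$ gives a graph of maximum degree two on $\mathcal E$. Hence $\mathcal E$ splits into three classes $\mathcal E_i$ with $h(\mathcal E_i)\cap\mathcal E_i=\emptyset$.

Fix $i$ and condition also on $\mathcal E_i\cap G$. The pairs of $h(\mathcal E_i\cap G)$ avoid $v$ and lie outside $\mathcal E_i$, so they are still unexposed. Expose them one at a time. Each is outside $G\cup Z$ with conditional probability at least $\varepsilon(1-\zeta)\ge\varepsilon/2$. By Lemma 15, at least $\frac\varepsilon4|\mathcal E_i\cap G|-5r\log n$ of them are outside $G\cup Z$, except with probability $n^{-5r}$. Summing over $i$ gives (3).

There are at most $n(2n)^r$ choices of $(v,h,A)$ for each $r$, and $\sum_{r\ge2}3n(2n)^rn^{-5r}\le n^{-2}$. ∎

### B. Structure of a Wrong Assembly

Call a graph $G$ *bad* if (1) fails for some $f$ and $\lambda$. Rounding $\lambda$ up preserves the failure, so we may take $\lambda$ to be an integer. For each bad graph, fix one such $f=(H,\{f_v\})$ and $\lambda$.

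Write $k=k(f)$, $\ell=k_\lambda(f)$ and $\Delta=\Delta(f)$, and call $(k,\ell,\lambda)$ the *parameters* of $G$. They satisfy $1\le\ell\le k\le n^2$ and $\lambda\le n$. Set

$$\delta=\frac{k}{\eta\lambda\ell}.$$

The failure of (1), together with $\ell\le k$, gives

$$\delta(\Delta+k\log n)\le\eta\ell,\qquad \Delta+k\log n\le\eta^2\lambda\ell,\qquad \delta\lambda\ge1/\eta.\tag{4}$$

In particular, $\delta<1$ and $\lambda\ge\eta^{-2}\log n$.

*Lemma 7:* If $G$ is bad and $(G,Z)$ is rigid, then $\ell\ge\eta^{-1}\log n$.

*Proof:* Apply (3) with $h=f_v$ and $A=\{x\in N_G(v):f_v(x)\ne x,\ t_G(vx)\ge\lambda\}$. Each edge counted on the left either forms a mismatch centered at $v$ or is mapped into $H\setminus G$. At most $k/2$ edges are of the second kind. Summing over the at most $\ell$ nodes $v$ with $A\ne\emptyset$ gives

$$\tfrac\varepsilon8\lambda\ell\le\Delta+32k\log n+k\ell/2 .$$

If $\ell<\eta^{-1}\log n$, then (4) bounds the right side by $(32\eta^2+\eta/2)\lambda\ell$, a contradiction. ∎

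A node $w$ *supports* a pair $a\not\ni w$ if $w$ and the pair $f_w^{-1}(a)$ span a triangle of $G$. We call this the *supporting triangle*, and write $\sigma(a)$ for the number of supporters of $a$. Two facts follow from the definitions:

- If $a\notin H$, every supporter $w$ gives a mismatch $(w,f_w^{-1}(a))$.
- If $a\in H$, every common $H$-neighbor $w$ of its endpoints either supports $a$ or gives a mismatch $(w,f_w^{-1}(a))$.

The next lemma selects the edges that we will predict.

*Lemma 8:* A bad graph has a set of at least $\ell/8$ slots $(v,x)$, called *targets*, with the following properties, where $x'=f_v(x)$.

1. The edges $vx\in G$ are distinct, and so are the edges $vx'\in H$.
2. $t_G(vx)\ge\lambda/2$.
3. The pair $vx'$ has at least $\lambda/4$ supporters whose supporting triangles do not contain the edge $vx$.

*Proof:* Every edge $a=vx'$ of $H$ comes from exactly two slots, $(v,x)$ and $(x',z)$, where $f_v(x)=x'$ and $f_{x'}(z)=v$. Let $D(a)$ count the mismatches of the forms $(v,\{x,\cdot\})$, $(x',\{z,\cdot\})$ and $(w,f_w^{-1}(a))$. Each mismatch is counted for at most three edges, so $\sum_aD(a)\le3\Delta$.

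Up to these mismatches, $f_v$ maps $N_G(v,x)$ into $N_H(v,x')$, the map $f_{x'}^{-1}$ sends $N_H(v,x')$ into $N_G(x',z)$, and the nodes of $N_H(v,x')$ support $a$. Hence

$$\min\{\sigma(a),\ t_G(x'z)\}\ge t_G(vx)-D(a).$$

At least $\ell/2$ edges $a$ come from a misplaced slot $(v,x)$ with $t_G(vx)\ge\lambda$. By (4), at most $12\Delta/\lambda\le\ell/4$ of them have $D(a)>\lambda/4$. Discard these. For each remaining $a$, the numbers $\sigma(a)$, $t_G(vx)$ and $t_G(x'z)$ are all at least $3\lambda/4$.

The edges $vx$ and $x'z$ are different, because $x'\notin\{v,x\}$. So one of them, say $e$, equals $f_w^{-1}(a)$ for at most half of the supporters $w$. A supporting triangle can contain $e$ only if $f_w^{-1}(a)=e$ or $w\in e$. Thus at least $3\lambda/8-2\ge\lambda/4$ supporters have triangles avoiding $e$. Select whichever of the two slots lies on $e$; it need not be misplaced.

We have selected at least $\ell/4$ slots, one for each remaining $a$, and all satisfy properties 2 and 3. Each edge of $G$ has two slots, so we can keep at least half of them and obtain property 1. ∎

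Fix such a set of targets for each bad graph.

### C. Predicting Hidden Edges

Let $G$ be bad. Let $S$ contain each node independently with probability $\delta$, independently of $Z$. A supporter of $a$ *votes* for $a$ if it lies in $S$ and its supporting triangle has no edge in $Z$. Let $j(a)$ be the number of votes for $a$.

The function $j$ is determined by $S$, $G\setminus Z$ and the permutations $(f_w)_{w\in S}$. If $\Delta_S$ is the number of mismatches centered in $S$, then

$$\sum_{a\notin H}j(a)\le\Delta_S.\tag{5}$$

An edge $a\in H$ is *heavy* if $\sigma(a)\ge1/(\zeta\delta)$. It is *unsafe* if $a\in Z$, or if it is heavy and $j(a)<\delta\sigma(a)/4$. The other edges of $H$ are *safe*.

A target $(v,x)$, with $x'=f_v(x)$, is *useful* if:

- $vx\in Z$ and $j(vx')\ge1$;
- at most $\frac\varepsilon{16}t_G(vx)$ of the pairs $vf_v(y)$ and $x'f_v(y)$, for $y\in N_G(v,x)$, are unsafe edges of $H$.

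Finally, $(S,Z)$ is *typical* for $G$ if there are at least $\zeta\ell/32$ useful targets and

$$\Delta_S+\sum_{w\in S}m_w\log n\le8\eta\ell/\zeta.\tag{6}$$

*Lemma 9:* For every fixed bad graph $G$, the pair $(S,Z)$ is typical with probability at least $\zeta/8$.

*Proof:* Fix a target $(v,x)$, put $t=t_G(vx)$, and condition on $vx\in Z$. Consider the supporters given by property 3 of Lemma 8, and the first of them that lies in $S$. This shows that

$$\mathbb P\big(j(vx')=0\big)\le e^{-\delta\lambda/4}+3\zeta\le1/4 .$$

For a pair $a$, let $u(a)$ be the number of its supporters whose triangles contain the edge $vx$. A triangle and the choice of one of its nodes as supporter determine $a$, so $\sum_au(a)\le3t$.

Let $a$ be heavy, and let $J$ be the number of its supporters in $S$. Chebyshev's inequality gives

$$\mathbb P\big(J<\delta\sigma(a)/2\big)\le\frac{4}{\delta\sigma(a)}\le4\zeta .$$

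Also $\mathbb E[J-j(a)]\le\delta\big(3\zeta\sigma(a)+u(a)\big)$. Since $\sigma(a)\ge1/\zeta$, Markov's inequality gives

$$\mathbb P\big(J-j(a)>\delta\sigma(a)/4\big)\le12\zeta+4\zeta u(a).$$

If neither event occurs, then $j(a)\ge\delta\sigma(a)/4$.

The $2t$ pairs in the definition of usefulness are distinct. Each lies in $Z$ with probability $\zeta$, except that one of them may be $vx$ itself. Since $\zeta t\ge1$, the expected number of unsafe edges among them is at most

$$2t\cdot17\zeta+1+12\zeta t\le47\zeta t .$$

This number exceeds $\varepsilon t/16$ with probability at most $752\zeta/\varepsilon<1/4$.

Removing the conditioning, each target is useful with probability at least $\zeta/2$. The fraction of useful targets lies in $[0,1]$, so it is at least $\zeta/4$ with probability at least $\zeta/4$. In that case there are at least $\zeta\ell/32$ useful targets.

By (4), the left side of (6) has mean at most $\eta\ell$. So (6) fails with probability at most $\zeta/8$. ∎

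The next lemma is the key step, and it is deterministic.

*Lemma 10:* Let $G_1,G_2$ be bad graphs with the same parameters, and let $f^i=(H_i,\{f^i_v\})$ be their assemblies. Suppose that $(S,Z)$ is typical for both, that $(G_1,Z)$ is rigid, and that

$$G_1\setminus Z=G_2\setminus Z,\qquad f^1_w=f^2_w\ \text{ as permutations, for all }w\in S.$$

Let $P\subseteq Z$ be the set of edges $vx$ of the useful targets of $G_1$. Then $|P\setminus G_2|\le\varepsilon|P|/4$.

*Proof:* Both graphs have the same vote function $j$. Supporters, heaviness and safety will refer to $G_1$ and $f^1$.

*Step 1: the safe edges missing from $H_2$ have little support.* Let $L$ be the set of safe edges of $H_1$ that are not in $H_2$.

A heavy $a\in L$ has $\sigma(a)\le4j(a)/\delta$. By (5) and (6) for $G_2$, and then (4), the heavy edges of $L$ have total support at most

$$\frac{32\eta\ell}{\zeta\delta}\le\frac{32\eta^2\lambda\ell}{\zeta}\le\frac{\eta\lambda\ell}{\zeta}.$$

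Every $a\in L$ lies outside $Z$, so if it belongs to $G_1$ then it belongs to $G_2$. Hence $L\subseteq(H_1\setminus G_1)\cup(G_2\setminus H_2)$, and $|L|\le k$ by Remark 1. The edges of $L$ that are not heavy therefore have total support at most $k/(\zeta\delta)=\eta\lambda\ell/\zeta$. Together,

$$\sum_{a\in L}\sigma(a)\le2\eta\lambda\ell/\zeta.\tag{7}$$

*Step 2: wrong predictions force many failing triples.* For a target $(v,x)$ of $G_1$, write $x'=f^1_v(x)$. The edges $vx'$ of the useful targets are distinct, and each has a vote. By (5) and (6) for $G_2$, at most $8\eta\ell/\zeta$ of them lie outside $H_2$.

Let $\mathcal A$ be the set of useful targets with $vx'\in H_2$ and $vx\notin G_2$. Then

$$|P\setminus G_2|\le|\mathcal A|+8\eta\ell/\zeta.\tag{8}$$

Put $h_v=(f^2_v)^{-1}\circ f^1_v$. It fixes $v$, and $\sum_v|h_v|\le4k$ by Remark 1. If $(v,x)\in\mathcal A$, then $h_v(x)\in N_{G_2}(v)$ while $x\notin N_{G_2}(v)$. So $h_v$ moves $x$.

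Consider the triples $(v,x,y)$ with $(v,x)\in\mathcal A$ and $y\in N_{G_1}(v,x)$. Their number $T$ is at least $\lambda|\mathcal A|/2$. Say that a triple *fails* if $h_v(xy)\notin G_1\cup Z$. Summing (3) over $v$ shows that the number of failing triples is at least

$$\varepsilon T/8-64k\log n.\tag{9}$$

*Step 3: few triples can fail.* Write $y'=f^1_v(y)$, so that $vy'\in H_1$. Every failing triple falls into one of four cases.

1. *Either $x'y'\notin H_1$, or $x'y'\in H_1$ and $x'$ does not support $vy'$.* The first alternative gives a mismatch of $f^1$ centered at $v$, on an edge of $G_1$. The second gives one centered at $x'$, on a non-edge of $G_1$. Each mismatch arises from at most two triples, so there are at most $2\Delta(f^1)$ such triples.

2. *Case 1 does not hold, and $vy'$ or $x'y'$ is unsafe.* By usefulness, there are at most $\varepsilon T/16$ such triples.

3. *Case 1 does not hold, and $vy'$ or $x'y'$ lies in $L$.* Here $x'$ supports $vy'$, and $v$ supports $x'y'$. Given an edge $a\in L$, the triple is determined by the role of $a$, the order of its endpoints and the supporter. So $a$ accounts for at most $4\sigma(a)$ triples. By (7), there are at most $8\eta\lambda\ell/\zeta$ such triples.

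4. *Both $vy'$ and $x'y'$ lie in $H_2$.* Then $h_v(x),h_v(y)\in N_{G_2}(v)$, and $f^2_v$ maps $h_v(xy)$ to an edge of $H_2$. The triple fails and $G_2\subseteq G_1\cup Z$, so $(v,h_v(xy))$ is a mismatch of $f^2$. There are at most $2\Delta(f^2)$ such triples.

Comparing with (9) and using (4) for both graphs, we obtain

$$\frac{\varepsilon T}{16}\le\frac{8\eta\lambda\ell}{\zeta}+68\eta^2\lambda\ell\le\frac{9\eta\lambda\ell}{\zeta}.$$

Thus $|\mathcal A|\le288\eta\ell/(\varepsilon\zeta)$. By (8), the choice of $\eta$, and $|P|\ge\zeta\ell/32$,

$$|P\setminus G_2|\le\frac{300\eta\ell}{\varepsilon\zeta}\le\frac{\varepsilon\zeta\ell}{128}\le\frac{\varepsilon|P|}4 .$$

∎

### D. Feasibility of Assembly

*Proof of Theorem 4:* Fix a parameter triple $(k,\ell,\lambda)$ of some bad graph, and draw the corresponding set $S$ independently of $(G,Z)$. Let $\mathcal B$ be the event that $G$ is bad with these parameters, $(G,Z)$ is rigid, and $(S,Z)$ is typical for $G$. By Lemma 7, $\mathcal B$ is empty unless $\ell\ge\eta^{-1}\log n$, so assume this.

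Condition on $S$, $Z$ and $G\setminus Z$. On $\mathcal B$, by (6), the permutations $(f_w)_{w\in S}$ move at most $R=\lfloor16\eta\ell/(\zeta\log n)\rfloor$ points in total. Such a family is described by a list of $R$ triples $(w,x,f_w(x))$, padded with dummy triples. The number of possible families is therefore at most $n^{3R}\le\exp(48\eta\ell/\zeta)$.

Fix one family. Among the graphs that agree with the conditioning, satisfy $\mathcal B$ and have this family, choose one and call it $G_1$. If there is none, the family contributes nothing. The set $P\subseteq Z$ of Lemma 10 now depends only on the conditioning and the family.

By Lemma 10, if $G$ satisfies $\mathcal B$ with this family, then $|P\setminus G|\le\varepsilon|P|/4$. The pairs of $P$ are still unexposed. By deletion tolerance and Lemma 15, this has conditional probability at most

$$\exp(-\varepsilon|P|/4)\le\exp(-\varepsilon\zeta\ell/128).$$

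A union bound over the families gives

$$\mathbb P(\mathcal B)\le\exp\Big(\frac{48\eta\ell}\zeta-\frac{\varepsilon\zeta\ell}{128}\Big)\le\exp\Big(-\frac{\varepsilon\zeta\ell}{256}\Big)\le n^{-7}.$$

There are at most $n^5$ parameter triples, and each bad graph has exactly one. By Lemmas 9 and 6,

$$\frac\zeta8\,\mathbb P(G\text{ is bad})\le n^5\cdot n^{-7}+\mathbb P\big((G,Z)\text{ is not rigid}\big)\le2n^{-2}.$$

Bad graphs exist only if $n\ge\lambda\ge\eta^{-2}\log2\ge16/\zeta$. Hence $\mathbb P(G\text{ is bad})\le1/n$. ∎

*Proof of Theorem 5:* With $\Delta(f)=0$, inequality (1) reads

$$k_\lambda(f)\le\tfrac12k(f)\sqrt{\lambda_*/\lambda}.\tag{10}$$

Taking $\lambda=\lambda_*$, at least half of the misplaced slots lie on the edges counted by $W(\lambda_*)$. These edges have $2W(\lambda_*)$ slots, so $k(f)\le4W(\lambda_*)$. Substituting this into (10) gives the second bound. ∎

The logarithm is needed, and the constant must grow as $\varepsilon\to0$.

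*Proposition 11:* Fix $\varepsilon\le1/100$. There is an $\varepsilon$-tolerant random graph $G$ such that, w.h.p., every edge lies in at least $(\log n)/(25\varepsilon)$ triangles and some consistent assembly has $H$ not isomorphic to $G$.

*Proof:* See Appendix VIII. ∎

## V. Assembly from Noisy Egonets

As in [11], a noisy patch keeps all of its nodes. For each $v$ and each pair $\{x,y\}\subseteq N_G(v)$, we observe a report drawn from $Q_1$ if $xy\in G$, and from $Q_0$ otherwise. Here $Q_0\ne Q_1$ are laws on a finite alphabet, and the reports are independent given $G$. Let

$$I=-\log\sum_o\sqrt{Q_0(o)Q_1(o)}\ \in(0,\infty].$$

An assembly says, for each report, whether its pair is an edge of $H$. It thus assigns a likelihood to the data, without reference to the law of $G$. Two channels are of particular interest.

- *Edge sampling*, the model of [11]. Each edge is reported with probability $s<1$, and non-edges are never reported. Then $I\ge s/2$. Maximum likelihood takes, among the assemblies that map every reported edge to an edge of $H$, one whose graph $H$ has the fewest triangles.
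- *Random flips.* Each bit is flipped with probability $(1-\theta)/2$, where $0<\theta<1$. Then $I\ge\theta^2/2$. Maximum likelihood minimizes the number of disagreements with the data.

Neither rule needs the value of the noise parameter.

*Theorem 12:* Let $G$ be $\varepsilon$-tolerant.

1. Let $\lambda_*=4C(1+5/I)\log n$. With probability at least $1-2/n$, every maximum-likelihood assembly satisfies (2). In particular, on this event, it is the true assembly if every edge lies in at least $\lambda_*$ triangles.
2. With probability at least $1-1/n$, the following holds for all $D\ge0$ and $\lambda\ge8C\log n$. If at most $D$ adjacencies between non-central nodes are altered arbitrarily, in total over all patches, then every assembly that minimizes the number of disagreements with the data has $k(f)\le4W(\lambda)+16CD/\lambda$.

*Proof:* For part 1, condition on $G$ and fix $f$. The likelihood ratio of $f$ to the true assembly is a product of $\Delta(f)$ independent factors, one for each mismatch. The square root of each factor has mean $e^{-I}$. By Markov's inequality, the ratio is at least 1 with probability at most $e^{-I\Delta(f)}$.

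By Remark 1, except with probability $\sum_{k\ge1}n^{3k}n^{-5k}\le1/n$, every assembly at least as likely as the true one satisfies $\Delta(f)\le5k(f)\log n/I$. Inserting this into (1) gives (10) with the new value of $\lambda_*$. The bounds (2) follow as before.

For part 2, the true assembly has at most $D$ disagreements with the data, so a minimizer has $\Delta(f)\le2D$. Write $k=k(f)$, and suppose $k>4W(\lambda)$. Then $k_\lambda(f)>k/2$, and (1) gives

$$\lambda k/4\le2CD+Ck\log n\le2CD+\lambda k/8 .$$

Hence $k\le16CD/\lambda$. ∎

The dependence on the sampling rate is optimal.

*Proposition 13:* Let $(\log n)/n\le s\le1/100$. There is a $\frac1{100}$-tolerant random graph $G$ in which, w.h.p., every edge lies in at least $(\log n)/(25s)$ triangles, but every estimator recovers the labeled graph $G$ from its edge-sampled patches with probability $o(1)$.

*Proof:* See Appendix IX. ∎

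### A. Consequences for Specific Models

For independent edges, the hypothesis reduces to a first-moment calculation.

*Corollary 14:* Let $G$ have independent edges with probabilities $p_{uv}\le1-\varepsilon$, and let $\lambda_*$ be as in Theorem 12. Suppose that

$$\sum_{w\ne u,v}p_{uw}p_{vw}\ge4\lambda_*\qquad\text{whenever }p_{uv}>0.$$

Then, with probability at least $1-3/n$, the true assembly is the unique maximum-likelihood assembly. The noiseless case corresponds to $I=\infty$.

*Proof:* By Lemma 15, a pair with $p_{uv}>0$ has fewer than $\lambda_*$ common neighbors with probability at most $e^{-\lambda_*}\le n^{-3}$. Take a union bound and apply Theorem 12. ∎

We give three instances for edge sampling with $0<s\le1$. In each, $K$ is a sufficiently large constant and the assembly is exact w.h.p.

*Arbitrary networks.* Take any graph in which every edge lies in at least $K(\log n)/s$ triangles, and delete each edge independently with probability $1/100$. Corollary 14 applies to the resulting graph.

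*Triadic closure of any base graph.* Let $B$ have minimum degree $d$, and suppose any two nodes have at most $b$ common neighbors in $B$. Form $G$ by closing each two-edge path of $B$ independently with probability $q\le q_0<1$. The edges of $G$ are independent, and we may take $\varepsilon=(1-q_0)^b$. If $u$ and $v$ have a common $B$-neighbor $g$, then every other $B$-neighbor of $g$ contributes at least $q^2$ to the sum in Corollary 14. So $dq^2\ge K(\log n)/s$ suffices, with $K=K(b,q_0)$.

Now let $B=G(n,p)$, with $K\log n\le np\le n^{1/2-\alpha}$ for a fixed $\alpha>0$. W.h.p. $d\ge np/2$. Any fixed integer $b>1/\alpha$ is also valid w.h.p., since $n^2(np^2)^b\to0$. Hence, in this range, $G(n,p;q)$ can be assembled whenever

$$npq^2\ge K(\log n)/s .$$

*Erdős–Rényi graphs.* For $p\le1-\varepsilon$, it suffices that $np^2\ge K(\log n)/s$, with $K=K(\varepsilon)$. At $s=1$ this matches the lower bound of [6] up to the constant.

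## VI. Discussion

The role of clustering proposed in [11] holds for every deletion-tolerant network. Logarithmically many triangles per edge make the assembly unique and stable under noise, however the triangles are arranged. For such networks, releasing all egonets without names does not, in the information-theoretic sense, hide the graph. Independent edge noise of constant strength changes the required number of triangles by at most a constant factor.

The results concern feasibility, and we give no efficient way to compute the estimators. The lower bounds hold for the class as a whole, so a particular model may need fewer triangles. The best constant in Theorem 5 lies between orders $\varepsilon^{-1}$ and $\varepsilon^{-8}$, and we have not determined it. Finally, we assume that every patch is present with all of its nodes. We leave open whether a similar principle holds when only a sample of the egonets is released.

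## References

[1] K. Adhikari and S. Chakraborty. Shotgun assembly of random geometric graphs. arXiv:2202.02968, 2022.

[2] Y. Chen. The second reconstruction transition for random graphs from 2-neighborhoods. arXiv:2611.07890, 2026.

[3] J. Gaudio and E. Mossel. Shotgun assembly of Erdős–Rényi random graphs. *Electronic Communications in Probability*, 27, 2022.

[4] J. Gaudio, M. Z. Rácz, and A. Sridhar. Average-case and smoothed analysis of graph isomorphism. *Annals of Applied Probability*, 2025.

[5] H. Huang and K. Tikhomirov. Shotgun assembly of unlabeled Erdős–Rényi graphs. arXiv:2108.09636, 2021.

[6] T. Johnston, G. Kronenberg, A. Roberts, and A. Scott. Shotgun assembly of random graphs. arXiv:2211.14218, 2022.

[7] R. Lyons and O. Schramm. Indistinguishability of percolation clusters. *Annals of Probability*, 27(4), 1999.

[8] E. Mossel and N. Ross. Shotgun assembly of labeled graphs. *IEEE Transactions on Network Science and Engineering*, 6(2), 2019.

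[9] P. Pedarsani and M. Grossglauser. On the privacy of anonymized networks. In *Proceedings of the 17th ACM SIGKDD Conference*, 2011.

[10] K. Sharad and G. Danezis. An automated social graph de-anonymization technique. In *Proceedings of the 13th Workshop on Privacy in the Electronic Society*, 2014.

[11] L. Yartseva, J. E. Simões, and M. Grossglauser. Assembling a network out of ambiguous patches. In *54th Annual Allerton Conference on Communication, Control, and Computing*, 2016.

## Appendix

### VII. Tail Bounds

*Lemma 15:* Let $X_1,\dots,X_m$ be indicators with $\mathbb P(X_i=1\mid X_1,\dots,X_{i-1})\ge\theta_i$, for constants $\theta_i\ge0$ with sum $\mu$. For $u\ge0$,

$$\mathbb P\Big(\sum_iX_i\le\mu/2-u\Big)\le e^{-u}.$$

*Proof:* Successive conditioning gives $\mathbb E\,e^{-\sum X_i}\le\prod_i\big(1-(1-e^{-1})\theta_i\big)\le e^{-\mu/2}$. Apply Markov's inequality. ∎

We also use the following case of Hoeffding's inequality. If $m\ge9\log n$ and $\theta\ge0.98$, then

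$$\mathbb P\big(\mathsf{Bi}(m,\theta)<m/2\big)\le e^{-2(0.48)^2m}\le n^{-4}.\tag{11}$$

### VIII. Proof of Proposition 11

We use an edge switch, as in the lower bounds of [6]. Let $n$ be large, $t=\lfloor(\log n)/(10\varepsilon)\rfloor\ge9\log n$ and $M=\lfloor\sqrt n\rfloor$.

Build a graph $\Gamma$ from a clique $Y$ of size $t$ and $2M$ further disjoint edges, called *links*. Join both endpoints of every link to all of $Y$. Call $M$ of the links *plain* and the others *decorated*. Join each endpoint of a decorated link to all nodes of its own new clique of size $4t$. The remaining nodes are isolated. Obtain $G$ by deleting each edge independently with probability $\varepsilon$.

Every edge of $\Gamma$ lies in at least $t$ triangles. By (11), w.h.p. every edge of $G$ lies in at least $t/2\ge(\log n)/(25\varepsilon)$ triangles. The endpoints of plain links have degree at most $t+1$. All other non-isolated nodes of $\Gamma$ have degree at least $4t$ in $\Gamma$, and so w.h.p. at least $2t$ in $G$.

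A link survives together with all $2t$ of its edges to $Y$ with probability $(1-\varepsilon)^{2t+1}\ge n^{-1/4}$, independently over links. So w.h.p. this happens for some plain link $ux$ and some decorated link $u'x'$. Form $H$ by replacing these two edges with $ux'$ and $u'x$.

Let $f_v$ exchange $x$ and $x'$ for $v\in Y\cup\{u,u'\}$, exchange $u$ and $u'$ for $v\in\{x,x'\}$, and be the identity otherwise. The four nodes $u,x,u',x'$ are adjacent to all of $Y$, and any other node outside $Y$ is adjacent to at most one of them. It follows that each $f_v$ is an isomorphism of patches, so the assembly is consistent.

The graphs $G$ and $H$ have the same degrees, but $H$ has one fewer edge joining two nodes of degree at most $t+1$. Hence they are not isomorphic. ∎

### IX. Proof of Proposition 13

Let $t=\lfloor(\log n)/(10s)\rfloor$, so that $9\log n\le t\le n/10$ for large $n$. Take a clique $Y$ of size $t$ and two further disjoint sets $U,X$ of size $\lfloor n/4\rfloor$. Join $U\cup X$ to all of $Y$, and add a uniformly random perfect matching between $U$ and $X$, whose edges we call links. Obtain $G$ by deleting each edge independently with probability $1/100$. This graph is $\frac1{100}$-tolerant, and the triangle bound follows from (11).

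Call a link *silent* if it survives and, for every triangle of $G$ containing it, none of the three nodes reports the opposite edge. Given the matching, the links are silent independently, each with probability at least $0.99(1-s)^{3t}\ge n^{-0.31}$. So w.h.p. the number $r$ of silent links is at least $n^{0.6}$.

Give the estimator all edges of $G$ that meet $Y$, and all non-silent links together with their survival status. Also give it every name in every patch, except the name of the partner in the patch of an endpoint of a silent link. This can only help. What remains unknown is a bijection $\pi$ between $r$ known nodes of $U$ and $r$ known nodes of $X$.

Let $c(u,x)\le t$ be the number of common neighbors of $u$ and $x$ in $Y$. The only factor of the likelihood that depends on $\pi$ is the probability that its links go unreported. The posterior probability of $\pi$ is therefore proportional to $\prod_u(1-s)^{3c(u,\pi(u))}$. When $r\ge n^{0.6}$, every bijection has posterior probability at most

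$$\frac{(1-s)^{-3tr}}{r!}\le\Big(\frac{e\,n^{0.31}}r\Big)^r=o(1).$$

Different bijections give different labeled graphs, which proves the claim. ∎
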